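# A short proof of privacy from frame opacity and well-authentication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of Hirschi, Baelde and Delaune on stateless two-party protocols in the symbolic model: frame opacity and well-authentication imply unlinkability and anonymity, expressed as trace equivalences for an unbounded number of sessions. We give a short, self-contained proof. The original argument characterises the outcome of unsafe conditionals and maintains five invariants along a simulation. Ours uses one symmetry lemma and an induction whose only hypothesis is that a prefix can be executed. It covers the whole original class of protocols, and needs neither an honest trace nor restricted else branches. Like the original proof, it assumes that the evaluation of terms is compositional and that fresh constants behave like names. Half of the first assumption was tacit, and we show that the theorem fails without it.

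**Keywords:** security protocols, symbolic model, unlinkability, anonymity, trace equivalence

## 1. Introduction

An RFID tag or an electronic passport may keep all its secrets and still allow its owner to be followed. Protocols for such devices therefore have two further goals:

- *unlinkability*: an observer cannot tell that two sessions involve the same user;
- *anonymity*: an observer cannot tell that a user with a known identity is present.

In the symbolic model, both are equivalences between processes [2]. They are hard to verify when the number of sessions is unbounded. In particular, the diff-equivalence of ProVerif [5] matches the sessions of two processes in advance, whereas the right matching usually depends on the attacker's behaviour.

Hirschi, Baelde and Delaune [9, 10] reduced both goals to two conditions that tools can check. *Frame opacity* says that the outputs look like messages computed without reference to any identity. *Well-authentication* says that, apart from *safe* conditionals which the attacker could evaluate himself, a conditional succeeds only in an honest interaction between two agents. Their main theorem, on which the tool UKano rests, states that these conditions suffice.

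**Our contribution.** We give a simpler proof of this theorem. The proof in [10] takes eight propositions and a key lemma, whose induction maintains five invariants on a decorated bi-process. Ours takes a bookkeeping lemma, a symmetry lemma, and an induction with no auxiliary invariant. It uses no result of [10]. It treats concurrent and sequential sessions, with or without shared identity parameters. It also shows that two hypotheses of [10] are unnecessary: the restricted grammar of roles, and the existence of an honest trace.

We make explicit two properties of term evaluation that the original proof also uses. A subterm may be replaced by its value, and the fresh constants used to state anonymity behave like names. Both hold when evaluation is defined by rewrite rules as in [10], with rules and equations that do not mention these constants.

**Our argument.** Given an execution, we give a new identity to each pair of agents that share identity parameters and have passed an unsafe conditional together. Every other agent gets an identity of its own. We then replay the same actions. As long as the replay goes through, frame opacity makes the two frames indistinguishable, so only an unsafe conditional could stop it. Suppose that such a conditional succeeds in either execution. By well-authentication, its agent belongs to a pair that has only received its own messages. Such a pair performs the same computation in both executions, up to a permutation of names. Hence the conditional succeeds in both.

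**Some related work.** Sufficient conditions for unlinkability were given by Brusò, Chatzikokolakis and den Hartog [6] for single-step protocols. The closest proof to ours is that of [10], which subsumes [9]; we know of no shorter one. We take from it the plan of changing identities, the choice of the pairs to keep together, and the treatment of frames and safe conditionals.

The remark that an honest interaction is self-contained also appears in [10, Appendix B]. There it is used to compare an interaction with the protocol's reference honest trace. This yields a converse of well-authentication, which is applied by tracking all associations between agents through the simulation. We instead compare the two executions with each other, so that the reference trace, the converse and the tracking all disappear. We also avoid the ground configurations of [10] and their commutation with renamings.

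Baelde, Delaune and Moreau [4] adapt the method to stateful protocols using a third condition; see [12] for a recent application. Other works [3, 7] extend what ProVerif can prove directly.

**Outline.** Sections 2 and 3 recall the model and the two properties. Section 4 gives the two conditions and states the theorem, which is proved in Section 5. We discuss our assumptions in Section 6 and conclude in Section 7.

## 2. Modelling protocols

The model is the variant of the applied pi calculus [1] used in [10], with a more liberal notion of role.

### 2.1. Term algebra

Terms are built from function symbols and infinite sets of names, variables and *handles*. Each symbol is a constructor or a destructor, and is public or private. A *message* is a term made of constructors and names. Messages are compared modulo a congruence $=_{\mathsf E}$ generated by name-free equations between constructor terms.

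We reserve a sequence $\overline{\mathsf{id}_0}$ of distinct fresh public constants, which occur in no protocol. An *atom* is a name or one of these constants.

A *computation relation* $t\Downarrow u$ relates ground terms to messages. We call $u$ a *value* of $t$, and say that $t$ *fails* if it has no value. We assume the following throughout; Section 6.1 compares this list with that of [10].

- **(C1)** A message is a value of itself. The values of a term, if any, form one class of $=_{\mathsf E}$.
- **(C2)** If $t\Downarrow u$, then $C[t]$ and $C[u]$ have the same values, for every ground context $C$.
- **(C3)** If $t\Downarrow u$, then $t\pi\Downarrow u\pi$ for every permutation $\pi$ of the atoms.

By (C1), two messages satisfy $u=_{\mathsf E}v$ exactly when $u\Downarrow v$. Thus equal messages are interchangeable in computations, and permutations preserve $=_{\mathsf E}$.

A *frame* $\phi$ maps finitely many handles to messages. A *recipe* is a term made of public symbols and handles.

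### 2.2. Process algebra

A configuration consists of a multiset of ground processes and a frame $\phi$, initially empty. Channels are public. In each step, one process moves as follows.

| Process | Action | Continuation | Condition or effect |
|---|---|---|---|
| $\mathsf{in}(c,x).P$ | $\mathsf{in}(c,R)$ | $P\{x\mapsto u\}$ | $R$ is a recipe and $R\phi\Downarrow u$ |
| $\mathsf{out}(c,u).P$ | $\mathsf{out}(c,w)$ | $P$ | $w$ is a new handle; $w\mapsto u$ is added to $\phi$ |
| $\mathsf{let}\ \bar x=\bar t\ \mathsf{in}\ P\ \mathsf{else}\ Q$ | $\tau_{\mathsf{then}}$ | $P\{\bar x\mapsto\bar u\}$ | $\bar t\Downarrow\bar u$ |
| $\mathsf{let}\ \bar x=\bar t\ \mathsf{in}\ P\ \mathsf{else}\ Q$ | $\tau_{\mathsf{else}}$ | $Q$ | some term of $\bar t$ fails |

The process $0$ does nothing. The remaining steps carry the action $\tau$:

- a parallel composition $P\mid Q$ splits into $P$ and $Q$;
- a restriction $\mathsf{new}\,\bar n.P$ becomes $P$ with fresh names for $\bar n$;
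- a replication $!P$ releases a copy of $P$;
- a repetition $\text{¡}P$ becomes $P;\text{¡}P$.

A sequence $P;Q$ performs the inputs, outputs, conditionals and restrictions of $P$, and $0;Q$ behaves as $Q$. As usual, the names generated along an execution are taken pairwise distinct.

A *trace* is a sequence of actions. Its *observable* actions are its inputs and outputs.

### 2.3. A class of two-party protocols

A *role* is a process without free variables built from $0$, inputs, outputs and conditionals. Its bound variables are pairwise distinct.

**Definition 1.** A *protocol* is a tuple $\Pi=(\bar k,\bar n_I,\bar n_R,\dagger_I,\dagger_R,P_I,P_R)$. The *identity parameters* $\bar k$ and the *session parameters* $\bar n_I,\bar n_R$ are pairwise distinct names. For $A\in\{I,R\}$, the operator $\dagger_A$ is $!$ or $\text{¡}$, and $P_A$ is a role whose names lie in $\bar k\cup\bar n_A$. The outputs of the two roles carry pairwise distinct labels.

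A role is *keyed* if it contains an identity parameter. We are in the *shared case* if some name, necessarily an identity parameter, occurs in both roles.

In [10], roles must in addition alternate between receiving and sending, an else branch is at most one output, and the two roles must be able to complete an honest trace. We use none of this.

**Example 1.** In the protocol of Feldhofer et al. [8], the two roles share a key $k$:
$$I\to R:\ n_I\qquad R\to I:\ \{n_I,n_R\}_k\qquad I\to R:\ \{n_R,n_I\}_k.$$
The responder accepts any first message. Each ciphertext is checked on receipt by a conditional that involves $k$.

## 3. Modelling security properties

### 3.1. Trace equivalence

Two frames are *statically equivalent*, written $\phi\sim\phi'$, if they have the same domain, the same recipes have a value in both, and the same pairs of recipes have a common value in both.

We write $P\sqsubseteq Q$ if, for every execution of $P$, some execution of $Q$ has the same sequence of observable actions and a statically equivalent final frame. *Trace equivalence* $P\approx Q$ means $P\sqsubseteq Q$ and $Q\sqsubseteq P$.

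### 3.2. Unlinkability and anonymity

Fix $\Pi$ and $\overline{id}\subseteq\bar k$. Write $\prod$ for parallel composition, and let $U=\prod_{A\text{ not keyed}}\dagger_A\,\mathsf{new}\,\bar n_A.P_A$. We define
$$
\begin{aligned}
\mathcal S_\Pi&=U\ \mid\ !\,\mathsf{new}\,\bar k.\textstyle\prod_{A\text{ keyed}}\mathsf{new}\,\bar n_A.P_A,\\
\mathcal M_\Pi&=U\ \mid\ !\,\mathsf{new}\,\bar k.\textstyle\prod_{A\text{ keyed}}\dagger_A\,\mathsf{new}\,\bar n_A.P_A,\\
\mathcal M_{\Pi,\overline{id}}&=\mathcal M_\Pi\ \mid\ \mathsf{new}\,\bar k.\textstyle\prod_{A\text{ keyed}}\dagger_A\,\mathsf{new}\,\bar n_A.P_A\{\overline{id}\mapsto\overline{\mathsf{id}_0}\}.
\end{aligned}
$$
An identity plays each keyed role at most once in $\mathcal S_\Pi$, and any number of times in $\mathcal M_\Pi$. The third process has one more user, whose parameters $\overline{id}$ are known to the attacker.

**Definition 2.** The protocol $\Pi$ ensures *unlinkability* if $\mathcal M_\Pi\approx\mathcal S_\Pi$, and *anonymity* w.r.t. $\overline{id}$ if $\mathcal M_{\Pi,\overline{id}}\approx\mathcal M_\Pi$.

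## 4. The sufficient conditions

### 4.1. Annotations

In an execution of these three processes, each action other than $\tau$ is performed by an instance of a role, called an *agent*. As in [10], we take $\bar n_I$ and $\bar n_R$ nonempty, adding unused names if needed. An agent is then identified by its role $A$ and its session names $\bar n$.

The *identity* of an agent is the sequence $\bar l$ of atoms substituted for $\bar k$, or the empty sequence if its role is not keyed. Its *annotation* $A(\bar l,\bar n)$ records both the agent and its identity. In an *annotated trace*, each action other than $\tau$ carries the annotation of its author, and each output carries its label.

### 4.2. Frame opacity

An *idealisation* maps each label $\ell$ to a name-free term $\mathrm{ideal}(\ell)$. This term may contain name variables $x^{\mathsf n}_j$, and input variables $x^{\mathsf i}_j$ that refer to the inputs preceding $\ell$ in its role. Fix pairwise distinct names $n_{a,j}$, for all agents $a$ and all $j\geq 1$.

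The frame $\Phi_{\mathrm{ideal}}(\mathsf{ta})$ of an annotated trace is built one output at a time. Let $\Phi$ be the part built so far. When $a$ performs $\ell:\mathsf{out}(c,w)$, we map $w$ to a value of
$$\mathrm{ideal}(\ell)\{x^{\mathsf n}_j\mapsto n_{a,j},\ x^{\mathsf i}_j\mapsto R_j\Phi\}_j,$$
where $R_j$ is the recipe of the $j$-th input of $a$. The frame is undefined if this term fails.

Identities play no part in this construction. In [10] the names $n_{a,j}$ are indexed by annotations. Since an agent has a single annotation in an execution, this only changes the frame by a permutation of names, which by (C3) no recipe can detect.

**Definition 3.** The protocol $\Pi$ ensures *frame opacity* w.r.t. $\overline{id}$ if there is an idealisation such that, for every execution of $\mathcal M_{\Pi,\overline{id}}$ with annotated trace $\mathsf{ta}$ and final frame $\phi$, the frame $\Phi_{\mathrm{ideal}}(\mathsf{ta})$ is defined and $\Phi_{\mathrm{ideal}}(\mathsf{ta})\sim\phi$.

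### 4.3. Well-authentication

A conditional of a role is *safe* if its terms are obtained by applying public symbols to the variables of the role's preceding inputs and the terms of its preceding outputs.

A trace is *honest* for $\phi$ if it contains no $\tau_{\mathsf{else}}$ and its observable actions, if any, have the form
$$\mathsf{out}(\_,w_0).\mathsf{in}(\_,R_0).\mathsf{out}(\_,w_1).\mathsf{in}(\_,R_1)\ldots$$
with $R_i\phi\Downarrow w_i\phi$ for each input. The last one may be an input or an output. We shall only use two facts: prefixes of honest traces are honest, and each input of an honest trace copies an earlier output of that trace. The proof is therefore unaffected if one also requires the sender and the receiver of each message to differ.

Two annotations are *dual* if their roles differ and, in the shared case, their identities coincide. They are *associated* in $(\mathsf{ta},\phi)$ if they are dual and the subsequence of $\mathsf{ta}$ formed by their actions is honest for $\phi$. These notions apply to all annotations, whether or not they occur in $\mathsf{ta}$.

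**Definition 4.** The protocol $\Pi$ ensures *well-authentication* w.r.t. $\overline{id}$ if, whenever $\mathcal M_{\Pi,\overline{id}}$ executes $\mathsf{ta}.\tau_{\mathsf{then}}[a]$ with final frame $\phi$ and the last conditional is unsafe, there is an annotation $b$ such that:

- (i) $a$ and $b$ are associated in $(\mathsf{ta},\phi)$;
- (ii) in the shared case, neither is associated in $(\mathsf{ta},\phi)$ with any other annotation.

### 4.4. Main result

**Theorem 1** (Hirschi, Baelde and Delaune [10], for their class of protocols)**.** *Assume (C1)–(C3). Let $\Pi$ be a protocol and $\overline{id}\subseteq\bar k$. If $\Pi$ ensures frame opacity and well-authentication w.r.t. $\overline{id}$, then it ensures unlinkability, and anonymity w.r.t. $\overline{id}$.*

## 5. Proof of the main result

### 5.1. Abstraction of executions

We first separate what agents do from the identities they have. A *script* $s$ is a finite sequence of actions other than $\tau$, each tagged with an agent. An *assignment* $\kappa$ gives identities to a finite set of agents that includes those of $s$.

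To *play* $s$ under $\kappa$ is to start all these agents in parallel, with the empty frame, and let them perform the actions of $s$ in order by the four rules of the table. We write the state of an agent $a$ as $Q\sigma_a$, where the *position* $Q$ is a subprocess of its role. The *environment* $\sigma_a$ maps the names of the role to the atoms that instantiate them, and the variables bound so far to messages. Since $s$ records the outcome of each conditional, positions do not depend on $\kappa$.

**Definition 5.** A triple $(s,\kappa,\phi)$ is a *run* if:

- **(R1)** no atom occurs twice in the list formed by the session names of all agents and the distinct identities in the range of $\kappa$;
- **(R2)** if $A$ is not keyed and $\dagger_A=\text{¡}$, no agent of role $A$ starts in $s$ while another one has started and not yet reached $0$;
- **(R3)** $s$ can be played under $\kappa$ with final frame $\phi$.

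The run is *single-session* if its identities contain only names, and no two agents of the same keyed role have the same identity. An execution *realises* the run if its final frame is $\phi$ and its annotated trace, without the $\tau$ actions, is $s$ with the identities given by $\kappa$.

**Lemma 1.** *Every execution of $\mathcal S_\Pi$, $\mathcal M_\Pi$ or $\mathcal M_{\Pi,\overline{id}}$ realises a run, which is single-session in the case of $\mathcal S_\Pi$. Conversely, each of these three processes realises every single-session run.*

*Proof.* The $\tau$ steps of an execution only serve to create agents. Every other step applies one of the four rules to one agent. This gives (R3). Freshness gives (R1), as only one identity contains $\overline{\mathsf{id}_0}$. All agents of an unkeyed role come from a single process $\dagger_A\,\mathsf{new}\,\bar n_A.P_A$, which gives (R2). In $\mathcal S_\Pi$, each identity consists of names and creates at most one agent per keyed role.

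Conversely, take a single-session run. For each identity of a keyed agent, unfold $!\,\mathsf{new}\,\bar k$ once, generate this identity, and create the agents that have it. There is at most one per role, so each $\dagger_A$, if present, is unfolded at most once. All keyed agents are now available in parallel. Follow $s$, creating each unkeyed agent just before its first action, as (R2) allows. By (R1), all the names chosen are fresh. ∎

### 5.2. Honest interactions do not depend on identities

For a set $G$ of agents, let $s|_G$ be the subsequence of $s$ formed by their actions.

**Lemma 2.** *Let $(s,\kappa,\phi)$ and $(s,\kappa',\phi')$ be runs with $\phi\sim\phi'$. Let $G$ consist of one agent, or of two agents that are dual under both $\kappa$ and $\kappa'$. Assume that $s|_G$ is honest for $\phi$ or for $\phi'$. If an agent of $G$ is at a conditional after $s$, then this conditional succeeds in both runs or in neither.*

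*Proof.* Let $F$ be the finite set of names that occur in the roles of $G$. Under $\kappa$, the initial environments of $G$ combine into one map from $F$ to atoms. Indeed, if a name occurs in both roles, we are in the shared case and the two agents have the same identity. This map is injective by (R1). The same holds under $\kappa'$, so some permutation $\pi$ of the atoms takes the first map to the second.

Use primes for the second run. We claim that, at every point of $s$,
$$\sigma'_a=_{\mathsf E}\sigma_a\pi\ \text{ for all }a\in G,\qquad w\phi'=_{\mathsf E}(w\phi)\pi\ \text{ for all handles }w\text{ output so far by }G.\tag{1}$$

Let $t$ be a term that $a\in G$ is about to output or evaluate. Every atom of $t$ is a name in the domain of $\sigma_a$, so $(t\sigma_a)\pi=t(\sigma_a\pi)$. Hence, by (C1)–(C3), whenever (1) holds,
$$\text{the values of }t\sigma'_a\text{ are exactly the images under }\pi\text{ of the values of }t\sigma_a.\tag{2}$$

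Now (1) holds initially by the choice of $\pi$, and the actions of agents outside $G$ do not affect it. The outputs and conditionals of $G$ preserve it by (2).

Consider an input of $G$, with recipe $R$. By honesty, $G$ has earlier output a handle $w$ such that $R$ and $w$ have a common value in one of the two frames. Since $\phi\sim\phi'$, they have a common value in each. The messages $m$ and $m'$ received in the two runs thus satisfy
$$m'=_{\mathsf E}w\phi'=_{\mathsf E}(w\phi)\pi=_{\mathsf E}m\pi.$$
This proves (1). The lemma follows from (2) at the end of $s$. ∎

### 5.3. Final proof

*Proof of Theorem 1.* Lemma 1 gives $\mathcal S_\Pi\sqsubseteq\mathcal M_\Pi$. We also have $\mathcal M_\Pi\sqsubseteq\mathcal M_{\Pi,\overline{id}}$, the former being a parallel component of the latter. Both equivalences will therefore follow from $\mathcal M_{\Pi,\overline{id}}\sqsubseteq\mathcal S_\Pi$.

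Take an execution of $\mathcal M_{\Pi,\overline{id}}$, and a run $(s,\kappa,\phi)$ that it realises. For a prefix $p$ of $s$, let $\phi_p$ be the frame reached after $p$.

**Choosing new identities.** In the shared case, call two agents *partners* if they are associated under $\kappa$ in $(p,\phi_p)$, for some prefix $p$ immediately followed in $s$ by a successful unsafe conditional of one of them. In the non-shared case, nobody has a partner.

An agent $a$ has at most one partner. Indeed, let $b$ and $c$ be partners of $a$ through prefixes $p$ and $q$ respectively, with $p$ a prefix of $q$. Prefixes of honest traces are honest, so $a$ is associated with both $b$ and $c$ in $(p,\phi_p)$. Apply Definition 4 to the conditional of $a$ or $b$ that follows $p$. By (ii), the pair it provides must be $\{a,b\}$, and $a$ is associated with nobody else. Thus $c=b$.

Let $\kappa'$ give one identity made of fresh names to each pair of partners, and one to each remaining keyed agent. Unkeyed agents keep the empty identity. Then $\kappa'$ satisfies (R1) and the single-session requirement. Moreover, (R2) holds for every prefix of $s$, even if the outcome of a final conditional is reversed. By Lemma 1:

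> $(\ast)$ If such a script can be played under $\kappa'$, the resulting run is realised by both $\mathcal S_\Pi$ and $\mathcal M_{\Pi,\overline{id}}$.

In particular, if a prefix $p$ can be played under $\kappa'$ with frame $\phi'_p$, then frame opacity applies under both assignments. The ideal frame ignores identities, so
$$\phi_p\sim\Phi_{\mathrm{ideal}}(p)\sim\phi'_p.\tag{3}$$

**Replaying the script.** We show by induction that every prefix of $s$ can be played under $\kappa'$. Assume that $p$ can, and that the next action of $s$ is performed by $a$. The position of $a$ after $p$ is the same under both assignments.

*Case of an output.* It can always be performed.

*Case of an input.* Its recipe has a value in $\phi_p$, hence in $\phi'_p$ by (3).

*Case of a safe conditional.* Each of its terms is a public context applied to earlier inputs and outputs of $a$. Replace these by their recipes and handles in $p$, obtaining a recipe $R$. By (C2), the term has the same values as $R\phi_p$ under $\kappa$, and as $R\phi'_p$ under $\kappa'$. By (3), the two outcomes agree.

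*Case of an unsafe conditional.* If it fails under both assignments, we are done. Otherwise, it succeeds under some $\lambda\in\{\kappa,\kappa'\}$. Then $\mathcal M_{\Pi,\overline{id}}$ realises $p.\tau_{\mathsf{then}}[a]$ under $\lambda$: for $\kappa$ this is a prefix of the given execution, and for $\kappa'$ we use $(\ast)$. By (i), $a$ is associated after $p$, under $\lambda$, with some annotation.

If this annotation performs no action in $p$, let $G=\{a\}$. Otherwise it belongs to an agent $b$ of the other role, and we let $G=\{a,b\}$. In the shared case, $a$ and $b$ are then partners. This holds by definition if $\lambda=\kappa$. If $\lambda=\kappa'$, it holds because only partners share an identity under $\kappa'$. Partners share an identity under both assignments, so in all cases $a$ and $b$ are dual under both.

For either choice of $G$, the script $p|_G$ is honest for $\phi_p$ or for $\phi'_p$. By (3) and Lemma 2, the conditional succeeds under both assignments. This completes the induction.

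Taking $p=s$ in $(\ast)$ and (3), we obtain an execution of $\mathcal S_\Pi$ with the same observable actions as the given one and a statically equivalent frame. ∎

**Example 2.** Continuing Example 1, suppose that the nonce of an initiator $a$ is sent to two responders $b_1$ and $b_2$, all three agents having the same key. Both responders answer, and $a$ accepts the answer of $b_2$. Then $a$ and $b_2$ are partners and receive a common new key, while $b_1$ receives a key of its own.

## 6. Limitations of our result

### 6.1. Assumptions on computations

Definition 1 of [10] lists six requirements on $\Downarrow$. They give (C1), property (C3) for permutations of names, the interchangeability of equal messages, and one half of (C2): if $t\Downarrow u$, every value of $C[u]$ is a value of $C[t]$. Our list adds two points, both of which are used in [10].

The first is that (C3) covers $\overline{\mathsf{id}_0}$. This is how we read the requirement that these constants be fresh, and it holds when they occur in no equation and no rewrite rule. It is used in [10, Appendix B], where every associated pair is treated as a renaming of the reference session. It is not needed when $\overline{id}$ is empty.

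The second is the other half of (C2). We need it only for safe conditionals, as does the key lemma of [10, Appendix D]. It holds for the computation relations that [10] derives from rewrite rules. Indeed, those rules apply only when their arguments are messages. A reduction of $C[t]$ to a message therefore turns $t$ into some $u'=_{\mathsf E}u$ before rewriting above it. Omitting these steps leaves a reduction of $C[u']$ with the same result.

For arbitrary relations, the theorem is false without this half of (C2).

**Example 3.** Take no equations, public constants including $\mathsf{ok}$, private binary constructors $\mathsf h$ and $\mathsf p$, and public destructors $\mathsf d$ (binary) and $\mathsf g$ (unary). Declare that a ground term fails if it has a subterm
$$\mathsf g(\mathsf p(\mathsf h(u,v),\mathsf h(u',v')))\quad\text{where }u,v,u',v'\text{ are messages and }v\neq v'.$$
Otherwise, its value is obtained by replacing each $\mathsf d$ by $\mathsf p$ and each subterm $\mathsf g(\cdot)$ by $\mathsf{ok}$. All requirements of [10] hold, since inserting a non-failing term that contains a destructor cannot create a forbidden subterm.

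Consider these roles, with concurrent sessions and identity parameter $k$, omitting a trivial conditional in $P_R$:
$$
\begin{aligned}
P_I&=\mathsf{out}(c_I,n_I).\mathsf{in}(c_I,x).\mathsf{let}\ z=\mathsf g(x)\ \mathsf{in}\ \mathsf{out}(c_I,\mathsf{ok})\ \mathsf{else}\ 0,\\
P_R&=\mathsf{in}(c_R,y).\mathsf{out}(c_R,\mathsf h(n_R,k)).
\end{aligned}
$$
This protocol belongs to the class of [10]. Its conditionals are safe, so well-authentication holds.

Neither frames nor recipes contain $\mathsf p$, so no recipe over the domain of a frame fails. The outputs other than $\mathsf{ok}$ are pairwise distinct, and none is a public constant or has head $\mathsf p$. Replacing them by distinct names thus changes no equality between recipes, and frame opacity holds.

Now let the attacker collect two responses $w_1,w_2$ and send $\mathsf d(w_1,w_2)$ to an initiator. The initiator answers $\mathsf{ok}$ exactly when the two responses use the same key. This can happen in $\mathcal M_\Pi$ but not in $\mathcal S_\Pi$, so unlinkability fails.

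### 6.2. Scope

As in [10], protocols have two roles and no state that persists across sessions, and the conclusion is a trace equivalence. Our choice of identities depends on the whole script, as Example 2 shows, so it does not define a bisimulation. The distinction matters: the BAC protocol is proved unlinkable in [10], but has attacks when unlinkability is expressed by bisimilarity [11].

## 7. Conclusion

Under (C1)–(C3), the two conditions are sound because a pair of agents that receives only its own messages computes in the same way whatever its names. Frame opacity transfers this isolation from one execution to the other. Well-authentication guarantees it whenever an unsafe conditional succeeds. The argument never refers to the intended behaviour of the protocol, so it applies to arbitrary sequential roles. We leave open whether it also shortens the proof for stateful protocols [4].
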